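# On the General Laws of Approximating Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We ask which statements of the form "an approximate Pareto curve for these objectives yields one for those" hold for all linear discrete optimization problems. The number of objectives is fixed, each is minimized or maximized, and each has a constant ratio that must be attained up to an arbitrary fixed ε. Assuming P ≠ NP, we determine all such statements: they are exactly those obtained by passing to nonnegative linear combinations of the objectives. Every other one fails for some problem with 0-1 solutions. Under the same assumption we derive several classifications. For minimization, one guarantee implies another precisely when an associated bin packing instance is feasible. For every k, some problem has an FPTAS for k objectives and no ratio below 2 for k+1. We list all the possible sets of combinations of minimized and maximized objectives for which a problem can have a PTAS, and all those for which it can have an FPTAS. Finally, unless NP has quasi-polynomial algorithms, the "exact version" condition of Papadimitriou and Yannakakis is not necessary for an FPTAS in minimization, even if the problem may first be replaced by any other with the same minimal solutions.*

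## 1. Introduction

Suppose that we have a program which, for some combinatorial problem and any two linear costs, approximates the trade-off between them as closely as we wish. A client arrives with three costs. We can scale them, give the program $f_1+f_2$ and $f_3$, and lose a factor of two. Is there a better way that works whatever the problem is?

A second client wants $f_1$ low and $f_2,f_3$ high, but the only program at hand keeps two quantities low and one high. This time nothing needs to be lost. After scaling, we ask for

$$\min\,(f_1+f_2),\qquad \min\,(f_1+f_3),\qquad \max\,(f_1+f_2+f_3).$$

If one solution does as well as another in these three, then adding and subtracting the inequalities shows that it does as well in each $f_i$. Both devices replace the objectives by linear combinations of them. We show that no other device works in general.

The question goes back to Papadimitriou and Yannakakis [PY1], who looked for a general technique leading from a tractable, or approximable, single-objective problem to its Pareto curve. For convex problems they found one. For discrete problems they gave a sufficient condition: if the *exact version* (is there a solution of cost exactly $B$?) has a pseudopolynomial algorithm, then there is an FPTAS for any fixed number of objectives. They noted that this condition is not necessary, and that mixing minimized and maximized objectives multiplies the cases. It remained unclear whether two objectives are as hard as ten, how the different mixtures are related, and whether some repaired form of the condition is necessary.

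Our main result (Theorem 1) concerns a fixed number of linear objectives, with constant ratios attained up to an arbitrary fixed $\epsilon$. It says that, unless P = NP, any implication between such guarantees that holds for all problems is witnessed by a nonnegative matrix, one for each $\epsilon$. This is not an oracle lower bound. Whenever no matrix exists, we construct an ordinary problem with 0-1 solutions that has the assumed algorithms and for which the desired guarantee is NP-hard. So nothing is gained by adaptive calls, by combining different assumed algorithms, or by inspecting their code.

The theorem turns questions about all problems into linear algebra, and we work out the answers, still assuming P ≠ NP. For minimization, ratios $\alpha_1,\dots,\alpha_\ell$ imply ratios $\beta_1,\dots,\beta_k$ exactly when items of sizes $1/\beta_i$ fit into bins of capacities $1/\alpha_j$ (Corollary 2). The best ratio for $k$ minimized objectives can be any computable rational-valued nondecreasing function with $\alpha(mk)\le m\,\alpha(k)$ (Theorem 3). In particular, the number of objectives gives a strict hierarchy, and the first client cannot be served better.

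For mixed objectives there are positive laws. All mixtures of $k$ objectives that use both directions are equivalent as far as a PTAS is concerned. They yield a PTAS for $k$ minimized objectives, but in general only for $k-1$ maximized ones, and there are no further laws (Theorem 4). For an FPTAS the picture is different: the exact version governs all mixtures at once, while the two pure cases are otherwise unconstrained (Theorem 5).

The counterexample in [PY1] to the converse of their condition is SHORTEST SIMPLE PATH, which becomes tractable once walks are allowed. Unless NP has quasi-polynomial algorithms, changing the non-minimal solutions of a 0-1 problem cannot always rescue the converse (Theorem 6).

The closest earlier results start from a single objective. Glaßer, Reitwießner, Schmitz and Witek [GRSW] showed that approximability passes from weighted sums to several minimized objectives at a constant loss, and that no such transfer holds for maximization unless P = NP. Bazgan, Ruzika, Thielen and Vanderpooten [BRTV] determined the ratios obtainable from optima of weighted sums. Bazgan et al. [BHR+] showed that solving the gap problem does not suffice for partially exact approximations.

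Two ideas in our construction come from elsewhere. Doron-Arad, Kulik and Shachnai [DKS] hide hard solutions among easy ones to prove lower bounds for matroids. Dobzinski and Vondrák [DV] use list-decodable codes to turn oracle lower bounds into computational ones. The new step is Lemma 2. It shows that, for any fixed number of linear objectives, a codeword either can be decoded from the objectives or can be imitated by sets of nearly any prescribed shape.

The problems that witness our lower bounds are built for the purpose. The results say which arguments can work for all problems at once, and they do not settle any particular natural problem. In particular, we do not resolve whether multi-objective MATCHING has a deterministic FPTAS, or what the best ratio is for bi-objective MIN CUT.

## 2. Linear Reductions

In a *linear discrete problem*, an instance determines a ground set $E$ and a family of feasible solutions, recognizable in polynomial time. The solutions are nonnegative integer vectors indexed by $E$, with polynomially bounded entries. In a *0-1 problem* they are subsets of $E$. An objective is a linear function with nonnegative rational coefficients, given in the input. We allow the value zero. The number of objectives is always fixed.

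A *guarantee* $G$ lists $\ell\ge1$ objectives, each with a direction (minimized or maximized) and a ratio $\alpha_j\ge1$. A vector $v\in\mathbb R_+^\ell$ *covers* $v'$ *within* $\epsilon$ if

$$v_j\le\alpha_j(1+\epsilon)\,v'_j\quad\text{for minimized } j,\qquad \alpha_j(1+\epsilon)\,v_j\ge v'_j\quad\text{for maximized } j.$$

We use the same words for solutions, through their vectors of values. A vector *meets $G$ within $\epsilon$* if it covers the all-ones vector $\mathbf 1$ within $\epsilon$.

A problem *admits* $G$ if, for every fixed $\epsilon>0$, some polynomial-time algorithm outputs feasible solutions that between them cover every feasible solution within $\epsilon$. The *pattern* $(p,q)$ is the guarantee with $p$ minimized and $q$ maximized objectives and all ratios 1. Admitting it means having a PTAS for the Pareto curve. We speak of an FPTAS if one algorithm serves all $\epsilon$, in time polynomial also in $1/\epsilon$.

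Call a matrix *stochastic* if it is nonnegative and its rows sum to 1. Let $H$ be a guarantee with $k$ objectives and $\mathcal G$ a set of guarantees. We say that $H$ *reduces* to $\mathcal G$ if for every $\epsilon>0$ there are $G\in\mathcal G$ with $\ell$ objectives, $\delta>0$, and a stochastic $\ell\times k$ matrix $U$ such that, for all $\theta\in\mathbb R_+^k$,

$$U\theta\text{ meets }G\text{ within }\delta\quad\Longrightarrow\quad\theta\text{ meets }H\text{ within }\epsilon .$$

This condition mentions no optimization problem. For finite $\mathcal G$ and rational ratios it is a first-order sentence about the reals, and so it is decidable.

**Theorem 1** *Let $\mathcal G$ be any set of guarantees and $H$ a guarantee.*

*(a) If $H$ reduces to $\mathcal G$, then every linear discrete problem that admits all members of $\mathcal G$ admits $H$.*

*(b) Otherwise there is a 0-1 problem that admits all members of $\mathcal G$ and for which, for some $\epsilon>0$, achieving $H$ within $\epsilon$ is NP-hard.*

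**Proof of (a):** Fix $\epsilon\le1$ and take $G,\delta,U$ from the definition. Scale the objectives $f_1,\dots,f_k$ to have integer coefficients. Let $\beta$ be the largest ratio in $H$. Choose positive rationals $c$ and $\eta$ with $c\le\epsilon/(8\beta)$ and $(1+\eta)^3\le1+\delta$, and a rational matrix $U'$ with $U\le U'\le(1+\eta)U$.

Consider the polynomially many vectors $b$ whose entries have the form $c(1+\eta)^t$, $t\ge0$, and exceed the largest possible objective value by at most $c$. For each of them, run the algorithm for $G$ with accuracy $\eta$ on the objectives $g_j=\sum_iU'_{ji}f_i/b_i$. Output all solutions found.

Given a solution $x$, take $b$ with $b_i\le f_i(x)+c\le(1+\eta)b_i$, and let $y$ cover $x$ in that run. Covering is preserved when the same nonnegative constant is added to both values. So $y$ also covers $x$ for the functions $\hat g_j=\sum_iU'_{ji}(f_i+c)/b_i$. Put $\theta_i=(f_i(y)+c)/(f_i(x)+c)$. Then

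$$1\le\hat g_j(x)\le(1+\eta)^2,\qquad (U\theta)_j\le\hat g_j(y)\le(1+\eta)^2(U\theta)_j .$$

Hence $U\theta$ meets $G$ within $\delta$, and so $\theta$ meets $H$ within $\epsilon$.

It remains to remove $c$. If $f_i(x)\ge1$, this changes the accuracy from $\epsilon$ to at most $3\epsilon$. If $f_i(x)=0$ and $f_i$ is minimized, then $f_i(y)\le2\beta c<1$, so $f_i(y)=0$. If $f_i(x)=0$ and $f_i$ is maximized, nothing is required. □

## 3. Hidden Solutions

For part (b) we mix hard solutions with easy *decoys*. The ground set has $k$ blocks, and a hard solution has the same number of elements in each block. The decoys are the sets whose block sizes violate $H$.

If elements could be taken with multiplicities, we could rescale block $i$ of a hard solution by a factor $\theta_i$. The failure of the reduction would then supply a decoy that is as good as that solution for $G$. With 0-1 solutions this rescaling is not available, since the objectives may single out the elements of the hard solution. We arrange that, whenever they do, they give the solution away.

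### 3.1. The Construction

Let $\varphi$ be a Boolean formula with $d\ge2$ variables, and let $k\ge1$. Put $n=d^{10}$ and let $q$ be the least prime that is at least $n$. The ground set $E$ is the union of the blocks

$$B_i=\{i\}\times\{1,\dots,n\}\times\mathbb F_q,\qquad i=1,\dots,k .$$

For $a\in\{0,1\}^d$ let $P_a(X)=\sum_ta_tX^{t-1}$, and let $x_a$ consist of all the elements $(i,j,P_a(j))$. The *hidden solutions* are the sets $x_a$ for which $a$ satisfies $\varphi$. Each has exactly $n$ elements in every block.

Each block also carries one condition, either $|y\cap B_i|\ge\lambda_in$ or $|y\cap B_i|\le\lambda_in$, for a rational $\lambda_i$. A *decoy* is any $y\subseteq E$ that satisfies at least one of the $k$ conditions. The feasible solutions are the hidden solutions and the decoys. They are recognizable in polynomial time, by interpolation and counting.

Suppose that $\ell$ arbitrary objectives are given. Write $u(e)\in\mathbb R_+^\ell$ for the coefficients of the element $e$, and extend $u$ linearly to sets and to fractional vectors. The decoys are handled by the usual trimming of a dynamic program, as in [Han].

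**Lemma 1** *For fixed $\ell$, one can list decoys, in time polynomial in the input size and $1/\epsilon$, so that every decoy agrees with a listed one within a factor $1+\epsilon$ in every objective.*

**Proof:** We may assume $\epsilon\le1$. For each $i$, scan the elements of $E$, extending the stored subsets in both ways. Keep one subset for each combination of its size in $B_i$ and its $\ell$ values rounded down to powers of $1+\epsilon/(2|E|)$, with zero as a separate value. There are polynomially many combinations. The accumulated error is at most $(1+\epsilon/(2|E|))^{|E|}\le1+\epsilon$. At the end, output the subsets that satisfy the condition of $B_i$. □

For the hidden solutions we use the following theorem of Guruswami and Sudan [GS]. *Given $N$ distinct points of $\mathbb F_q^2$ and integers $d,t$ with $t>\sqrt{dN}$, all polynomials of degree at most $d$ whose graphs contain at least $t$ of the points can be listed in time polynomial in $N$ and $q$.*

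Call $L\subseteq E$ a *lower set* if $L=\{e:u(e)\le b\}$ for some vector $b$. The whole of $E$ is a lower set.

**Lemma 2** *For fixed $\ell$ there is a polynomial-time algorithm that lists some of the hidden solutions, with the following property. Let $x$ be a hidden solution that is not listed, and let $L$ be a lower set containing all but at most $d$ elements of $x$. Then there is a nonnegative $\ell\times k$ matrix $V$ with $V\mathbf 1\le u(x)$ such that, for every $\theta\in[0,d]^k$, some $z\in[0,1]^E$ satisfies:*

*(i) $u(z)=u(x)+V(\theta-\mathbf 1)$;*

*(ii) $z$ has at most $\ell+1$ fractional coordinates in each block, and all of them are in $L$;*

*(iii) every set $y$ obtained by rounding these coordinates has $\bigl|\,|y\cap B_i|-\theta_in\,\bigr|\le n/d$ for all $i$.*

**Proof:** If $d<\ell+3$, list all hidden solutions by trying all assignments. Otherwise let $R=d^{12}$. Call a set *shallow* if it has at most $R$ elements and equals $\{e\in L\cap B_i:u(e)\in O\}$ for some lower set $L$, block $B_i$, and open halfspace $O\subset\mathbb R^\ell$. There are $|E|^{O(\ell)}$ shallow sets, and they can be enumerated in polynomial time.

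View each shallow set as a set of points in $\mathbb F_q^2$, and apply [GS] with $t=d^7>\sqrt{dR}$. List $x_a$ whenever $P_a$ is found and $a$ satisfies $\varphi$. An unlisted hidden solution $x$ therefore has fewer than $d^7$ elements in every shallow set.

Fix such an $x$, a lower set $L$ as in the statement, and a block $B_i$. Write $L_i=L\cap B_i$. Let $K$ be the intersection of all closed halfspaces that contain $u(e)$ for all but at most $R$ of the elements $e\in L_i$. The closed convex set $K$ has two properties.

*First, if $X\subseteq L_i$ and $|X|\le R$, then $K$ lies in the convex hull of the points $u(e)$, $e\in L_i\setminus X$.* Indeed, a point outside this hull is excluded by a closed halfspace containing the hull. That halfspace is one of those defining $K$.

*Second, if $x'\subseteq x\cap L_i$ and $|x'|\ge(\ell+1)d^7$, then the convex hull of the points $u(e)$, $e\in x'$, meets $K$.* Suppose not. By compactness and Helly's theorem, some $\ell+1$ or fewer of the defining halfspaces have an intersection that misses this hull. Their complements then contain all these points. So one complement cuts out a shallow set with at least $d^7$ elements of $x$, a contradiction.

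Consider weights $w_e\in[0,1]$ on $x\cap L_i$ that either all vanish or give the points $u(e)$ a weighted mean in $K$. Such weight vectors form a compact set. Choose one of maximum total weight $m_i$.

Fewer than $(\ell+1)d^7$ elements have $w_e<1$. Otherwise the second property would give a convex combination of their points lying in $K$, and we could add a small multiple of it to $w$. Hence

$$n-d-(\ell+1)d^7\ \le\ m_i\ \le\ n .$$

Let the $i$th column of $V$ be $\sum_ew_eu(e)$. Doing this for every block gives $V\mathbf 1\le u(x)$.

We now define $z$ on $B_i$, starting from the indicator vector of $x$. If $\theta_i\le1$, subtract $(1-\theta_i)w$. If $\theta_i>1$, we must add total weight $(\theta_i-1)m_i$ with the same mean as $w$. Split this weight into at most $dn$ portions, each of weight at most 1.

By the first property and Carathéodory's theorem, each portion can be placed, with the required mean, on at most $\ell+1$ elements of $L_i$ that are neither in $x$ nor used by an earlier portion. The first property applies because the number of elements to be avoided is at most $n+(\ell+1)dn\le R$.

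In both cases $z\in[0,1]^E$ and (i) holds. Also, the coordinates of $z$ in $B_i$ sum to $n+(\theta_i-1)m_i$, and $z$ agrees with $x$ outside $L$.

Next, replace the restriction of $z$ to $L_i$ by a vertex of the polytope of all vectors in $[0,1]^{L_i}$ with the same $\ell$ objective values and the same sum. This polytope is cut from the cube by $\ell+1$ equations, which gives (ii). Finally, for any rounding $y$,

$$\bigl|\,|y\cap B_i|-\theta_in\,\bigr|\le|1-\theta_i|\,(n-m_i)+\ell+1\le(\ell+3)d^8\le d^9=n/d. \qquad\square$$

The algorithm of Lemma 2 has a polynomial running time whose exponent depends only on $\ell$, even if $k$ is part of the input. We use this in Section 4.

### 3.2. Completing the Proof of Theorem 1

**Proof of (b):** Let $H$ have ratios $\beta_1,\dots,\beta_k$. Since $H$ does not reduce to $\mathcal G$, there is an $\epsilon_0>0$ with the following property. For all $G\in\mathcal G$, all $\delta>0$ and all stochastic $U$, some $\theta\ge0$ fails to meet $H$ within $\epsilon_0$, although $U\theta$ meets $G$ within $\delta$.

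Use the construction with $k$ blocks and the following conditions.

- For a minimized objective $i$, the condition is $|y\cap B_i|\ge\lambda_in$, where $\beta_i(1+\epsilon_0/3)<\lambda_i<\beta_i(1+\epsilon_0)$.
- For a maximized objective $i$, it is $|y\cap B_i|\le\lambda_in$, where $\beta_i(1+\epsilon_0/3)<1/\lambda_i<\beta_i(1+\epsilon_0)$.

Take the objectives $f_i(y)=|y\cap B_i|$. No decoy covers a hidden solution within $\epsilon_0/3$. So any algorithm that achieves $H$ within $\epsilon_0/3$ outputs a hidden solution if and only if $\varphi$ is satisfiable.

Now fix $G\in\mathcal G$, with $\ell$ objectives, and $\delta>0$. A vector $\theta$ that serves $U$ within $\delta$ serves all nearby matrices within $2\delta$, and the stochastic matrices form a compact set. So there is a *finite* set $\Theta$ of vectors, all failing $H$ within $\epsilon_0$, such that for every stochastic $U$ some $\theta\in\Theta$ makes $U\theta$ meet $G$ within $2\delta$.

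Put $\eta=\delta/(k(\ell+1))$. Choose a constant $d_0\ge\ell/\eta$ that exceeds all entries of the vectors in $\Theta$. Choose it also so large that, when $d\ge d_0$, any set with block sizes within $n/d$ of $\theta n$ for some $\theta\in\Theta$ is a decoy. This is possible because each $\theta\in\Theta$ satisfies some block condition strictly.

If $d<d_0$, the algorithm lists all hidden solutions and the decoys of Lemma 1. Otherwise it outputs the lists of Lemmas 1 and 2. In both cases Lemma 1 is run with accuracy $\delta$. We only need to check that every unlisted hidden solution $x$ is covered.

Apply Lemma 2 with $L=\{e:u(e)\le\eta\,u(x)\}$. This set omits at most $\ell/\eta\le d$ elements of $x$. Let $U$ be obtained from $V$ by scaling its rows to sum 1, with zero rows replaced by arbitrary stochastic rows. Choose $\theta\in\Theta$ for this $U$, and round the resulting $z$ to a set $y$. By (iii), $y$ is a decoy.

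The $j$th row of $V$ sums to $\gamma_ju_j(x)$ for some $\gamma_j\in[0,1]$. By (i),

$$u_j(z)=\bigl(1-\gamma_j+\gamma_j(U\theta)_j\bigr)\,u_j(x).$$

The factor in parentheses lies between 1 and $(U\theta)_j$, so $z$ covers $x$ within $2\delta$. By (ii), rounding changes $u_j$ by at most $k(\ell+1)\eta\,u_j(x)=\delta u_j(x)$. Lemma 1 costs one more factor $1+\delta$.

Thus $x$ is covered within $O(\delta)$, where the constant depends only on $G$. Since $\delta$ was arbitrary, the problem admits $G$. □

## 4. The Laws

### 4.1. Objectives with One Direction

When all objectives have the same direction, reducibility has a combinatorial description.

**Corollary 2** *Assume P ≠ NP. Let $G$ have ratios $\alpha_1,\dots,\alpha_\ell$ and $H$ have ratios $\beta_1,\dots,\beta_k$.*

*(a) Suppose that all objectives are minimized. Every linear discrete problem admitting $G$ admits $H$ if and only if items of sizes $1/\beta_1,\dots,1/\beta_k$ can be packed into bins of capacities $1/\alpha_1,\dots,1/\alpha_\ell$.*

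*(b) Suppose that all objectives are maximized. Then the same implication holds if and only if there is an injection $i\mapsto j(i)$ with $\alpha_{j(i)}\le\beta_i$ for all $i$.*

**Proof:** By Theorem 1 we must decide when $H$ reduces to $\{G\}$.

(a) Given a packing, let row $j$ of $U$ be proportional to $1/\beta_i$ on the items of bin $j$ and zero elsewhere. Rows of empty bins are arbitrary. Then $U_{ji}\ge\alpha_j/\beta_i$ for each item $i$ in bin $j$, so $U$ is a reduction.

Conversely, let $U$ serve the accuracy $\epsilon$. No column of $U$ is zero, since that coordinate of $\theta$ would be unconstrained. Let $\theta$ be zero except for $\theta_i=\min_j\alpha_j/U_{ji}$. Then $U\theta$ meets $G$, so $\theta_i\le\beta_i(1+\epsilon)$. Put item $i$ into a bin $j$ attaining the minimum. Its size is at most $(1+\epsilon)U_{ji}/\alpha_j$, so bin $j$ receives at most $(1+\epsilon)/\alpha_j$ in total. There are finitely many assignments, so one of them works as $\epsilon\to0$.

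(b) An injection gives a reduction directly. Conversely, let $U$ serve the accuracy $\epsilon$. Take $\theta_i=1/(\beta_i(1+2\epsilon))$, with all other coordinates very large. This vector fails $H$, and $U\theta$ meets $G$ in every row with $U_{ji}<1$. So some row has $U_{ji}=1$ and $\alpha_j\le\beta_i(1+2\epsilon)$. Different values of $i$ give different rows. Again let $\epsilon\to0$. □

Now consider the best ratio $\alpha(k)$ achievable in all of $k$ objectives. It is nondecreasing in $k$, because objectives can be repeated. For minimization, grouping the objectives $m$ at a time gives $\alpha(mk)\le m\,\alpha(k)$. These are the only restrictions, even for fully polynomial algorithms.

**Theorem 3** *Let $\alpha$ be a computable nondecreasing function from the positive integers to the rationals that are at least 1.*

*(a) If $\alpha(mk)\le m\,\alpha(k)$ for all $m,k$, then there is a 0-1 problem with the following properties for every fixed $k$. With $k$ minimized objectives, ratio $(1+\epsilon)\alpha(k)$ can be achieved in time polynomial in the input size and $1/\epsilon$. Achieving any constant ratio below $\alpha(k)$ is NP-hard.*

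*(b) With no further condition on $\alpha$, there is such a problem for maximized objectives.*

**Proof:** An instance consists of $\varphi$, a number $k$ in unary, and a unary bound on the time needed to compute $\alpha(k)$. We require $d\ge\alpha(k)$, which can be arranged by adding dummy variables. Use the construction with $k$ blocks. The block conditions are

$$|y\cap B_i|\ge(\alpha(k)-1/d)\,n\quad\text{in (a)},\qquad |y\cap B_i|\le(1/\alpha(k)+1/d)\,n\quad\text{in (b)}.$$

For fixed $k$ and large $d$, the block sizes as objectives give the hardness, exactly as before.

Let $\ell$ objectives be given, for an instance with any $k$. We output the lists of Lemmas 1 and 2. It suffices to show that each unlisted hidden $x$ has a decoy within ratio $\alpha(\ell)$. Apply Lemma 2 with $L=E$.

(a) Let $m=\lceil k/\ell\rceil$. In each row of $V$, at most $m-1$ entries exceed $1/m$ of the row sum. Since $\ell(m-1)<k$, some column $i$ is at most $V\mathbf 1/m$. Take $\theta_i=\alpha(k)$, set the other coordinates to 0, and round $z$ down. The result $y$ is a decoy. Since $\alpha(k)\le\alpha(m\ell)\le m\,\alpha(\ell)$,

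$$u(y)\le u(x)-V\mathbf 1+\frac{\alpha(k)}{m}\,V\mathbf 1\le\alpha(\ell)\,u(x).$$

(b) If $\ell\ge k$, take $\theta=\mathbf 1/\alpha(k)$ and round up. This gives a decoy with $u(y)\ge u(x)/\alpha(k)\ge u(x)/\alpha(\ell)$.

If $\ell<k$, some column $i$ of $V$ is at most $V\mathbf 1/2$. Take $\theta_i=0$, set the other coordinates to 2, and round up. This gives a decoy with $u(y)\ge u(x)$. □

The function $\alpha(k)=\lceil k/a\rceil$ satisfies the conditions of (a). So for every $a\ge1$ there is a problem with an FPTAS for $a$ minimized objectives and, unless P = NP, no ratio below 2 for $a+1$. When $\alpha(1)=1$, the single-objective problem in (a) is even solvable exactly: the cheapest decoy is found by sorting, and it costs no more than any unlisted hidden solution.

### 4.2. Objectives with Both Directions

Call the pattern $(p,q)$ *mixed* if $p,q\ge1$, and call $p+q$ its *size*. For a given problem, define three numbers in $\{0,1,2,\dots,\infty\}$:

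- $a$ is the supremum of those $k$ for which $(k,0)$ has a PTAS;
- $b$ is the supremum of those $k$ for which $(0,k)$ has a PTAS;
- $c$ is the supremum of the sizes of the mixed patterns that have a PTAS.

An empty supremum is 0. Note that $c\ne1$.

**Theorem 4** *For every linear discrete problem, all mixed patterns of size at most $c$ have a PTAS, and*

$$a\ge c,\qquad b\ge c-1 .$$

*If P ≠ NP, every triple $(a,b,c)$ with $c\ne1$ that satisfies these inequalities occurs for some 0-1 problem.*

**Proof:** For the laws we exhibit reductions. Write $\Delta=\theta-\mathbf 1$. We leave the rows of $U$ unnormalized, and objectives that are not mentioned are passed on unchanged.

Take the rows $\theta_1+\theta_2$ and $\theta_1+\theta_3$, both minimized, and $\theta_1+\theta_2+\theta_3$, maximized. If they are met within $\delta$, then

$$\Delta_1+\Delta_2\le2\delta,\qquad\Delta_1+\Delta_3\le2\delta,\qquad\Delta_1+\Delta_2+\Delta_3\ge-3\delta .$$

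It follows that $\Delta_1\le7\delta$ and $\Delta_2,\Delta_3\ge-5\delta$. So $(1,2)$ reduces to $(2,1)$. Reversing all directions reduces $(2,1)$ to $(1,2)$. Repeating these steps shows that all mixed patterns of one size are equivalent.

Objectives can always be dropped. So all mixed patterns of size at most $c$ have a PTAS, and $b\ge c-1$.

Next take the rows $\theta_2$, maximized, and $\theta_2+\eta\theta_1$, minimized, with $0<\eta\le1$. They give $\Delta_2\ge-\delta$ and $\Delta_2+\eta\Delta_1\le2\delta$. Hence $\Delta_1\le3\delta/\eta$. Since $\Delta_1\ge-1$, also $\Delta_2\le2\delta+\eta$. Taking $\delta=\eta^2$ small reduces $(k,0)$ to $(k-1,1)$, and so $a\ge c$.

For the converse, let $\mathcal G$ consist of the patterns allowed by $(a,b,c)$. It suffices to show that none of

$$(a+1,0),\qquad(0,b+1),\qquad(\max(c,1),\,1)$$

reduces to $\mathcal G$, omitting any pattern with an infinite entry. The disjoint union of the problems supplied by Theorem 1(b) then has the required triple.

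Let $H$ be one of these patterns, of size $k$. Let $G\in\mathcal G$ have size $\ell$, and let $U$ and $0<\delta<1$ be arbitrary. We find $\theta\ge0$ such that $U\theta$ meets $G$ within $\delta$, while some minimized coordinate of $\theta$ equals 2 or some maximized coordinate equals 0.

*Case 1: $H$ uses a direction that $G$ does not.* If $G$ only maximizes, take $\theta=2\cdot\mathbf 1$. If $G$ only minimizes, take $\theta=0$.

*Case 2: $\ell<k$.* Choose $z$ with $Uz=0$ and $\|z\|_\infty=1$, and a coordinate $i$ with $|z_i|=1$. Choose the sign of $z$ so that $z_i=1$ if $i$ is minimized and $z_i=-1$ if $i$ is maximized. Take $\theta=\mathbf 1+z$.

*Case 3: $H=(0,k)$ and $G$ is mixed of size $k$.* Let $U_1$ be a minimized row. Choose $z$ orthogonal to the other $k-1$ rows, with $\|z\|_\infty=1$ and $U_1z\le0$. If $\min_iz_i\le-\delta$, take $\theta=\mathbf 1+z/|\min_iz_i|$. Otherwise $\max_iz_i=1$ and $U_1z\ge-\delta$, and we take $\theta=\mathbf 1-z$.

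Since $c\le a$ and $c\le b+1$, these cases are exhaustive. □

## 5. The Exact Version

We finally return to the condition of [PY1]. Their Theorem 4 states that if the exact version of a linear discrete problem has a pseudopolynomial algorithm, then the problem has an FPTAS for every fixed number of objectives. Its proof rounds the coefficients and packs the rounded objectives into the digits of one number. This determines which rounded vectors are attainable, so the proof applies to every pattern.

**Theorem 5** *For a linear discrete problem, exactly one of the following holds.*

*(1) The exact version has a pseudopolynomial algorithm, and every pattern has an FPTAS.*

*(2) The exact version has no such algorithm, and for some $a,b\in\{0,1,\dots,\infty\}$ the patterns with an FPTAS are just $(k,0)$ for $k\le a$ and $(0,k)$ for $k\le b$.*

*If P ≠ NP, every pair $(a,b)$ occurs in (2) for some 0-1 problem.*

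**Proof:** An FPTAS for any mixed pattern gives one for $(1,1)$. To decide whether some solution has integer cost exactly $B$, minimize and maximize that same cost with $\epsilon=1/(B+1)$. Only a solution of cost $B$ can cover a solution of cost $B$. Together with the theorem just quoted, this gives the dichotomy.

To realize $(a,b)$, take the disjoint union of the following three problems. Omit the first if $a=\infty$ and the second if $b=\infty$.

The first comes from Theorem 3(a), with $\alpha(k)=\lceil k/a\rceil$, or with $\alpha\equiv2$ if $a=0$. The whole set $E$ is feasible, so pure maximization is trivial.

The second comes from Theorem 3(b), with $\alpha(k)=1$ for $k\le b$ and $\alpha(k)=2$ otherwise. The empty set is feasible, so pure minimization is trivial.

The third is the construction with two blocks and the conditions $|y\cap B_1|\ge2n$ and $|y\cap B_2|\le n/2$. Both $E$ and the empty set are feasible. The two block sizes, the first minimized and the second maximized, make the pattern $(1,1)$ NP-hard. □

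The pure cases are more constrained when all solutions have the same cardinality, as spanning trees and perfect matchings do. There, maximizing $w$ is equivalent to minimizing $W-w$ for a large constant $W$, so an FPTAS for two minimized objectives already leads to case (1).

For minimization, only the inclusion-minimal solutions affect the Pareto curve. One might therefore hope that an FPTAS for all numbers of objectives always comes from the exact version of some problem with the same minimal solutions. The next theorem rules this out.

**Theorem 6** *There is a 0-1 problem $A$ that has an FPTAS for every fixed number of minimized objectives, and for which the following holds. Let $A'$ be any 0-1 problem with the same instances and the same inclusion-minimal solutions. If the exact version of $A'$ has a pseudopolynomial algorithm, then SAT can be solved in time $2^{O(\log^2 s)}$ on inputs of size $s$.*

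**Proof:** Use the construction with $k=\lceil\log_2d\rceil$ blocks and the conditions $|y\cap B_i|\ge3n/2$.

Fix the number $\ell$ of objectives. If $k\le\ell$, then $d$ is bounded, and we list all hidden solutions. If $k>\ell$, apply Lemma 2 with $L=E$ to an unlisted hidden solution $x$. Some column $i$ of $V$ is at most $V\mathbf 1/2$. Take $\theta_i=2$, set the other coordinates to 0, and round down. This gives a decoy $y$ with $u(y)\le u(x)$. Hence the lists of Lemmas 1 and 2 form an FPTAS.

Now let $M=nq+1$, which exceeds the size of a block. Give each element of $B_i$ the cost $M^{i-1}$, and ask for a solution of $A'$ of cost exactly $n\sum_iM^{i-1}$. By uniqueness of digits in base $M$, the sets of this cost are those with exactly $n$ elements in every block.

Every hidden solution is such a set. It is also minimal in $A$, since it contains no decoy and no other hidden solution, and so it is feasible in $A'$. Conversely, a solution of $A'$ with this cost contains a minimal solution of $A$. That solution is not a decoy, so it is hidden.

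The answer is therefore "yes" exactly when $\varphi$ is satisfiable. All the numbers involved are at most $M^k=2^{O(\log^2d)}$, which gives the stated running time. □
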